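# The cost of estimating block by block the distance to ill-posedness of an empty intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear semi-infinite systems in $n$ variables with bounded coefficients, the distance to ill-posedness of an empty intersection of solution sets can be expressed, in the Chebyshev norm, by a formula which runs over the $2^{n+1}$ vertices of the unit cube. We study how much of this work can be saved by treating each block of constraints separately. For two normalized blocks, estimating the distance within a factor $\alpha$ requires them to exchange at least $(c/n)e^{cn/\alpha^2}$ bits, where $c>0$ is an absolute constant. This holds even with unlimited computation on each block, and it needs no complexity hypothesis. The order of the exponent is optimal for distances which are at least inverse polynomial in $n$, and we determine the exact exponent as the number of blocks grows. For an arbitrary norm and sufficiently many blocks, the cost is governed by the least number of vertices of a polytope approximating the unit ball. For two blocks and an arbitrary norm we prove a weaker bound, with a logarithmic loss in $\alpha$. Non-empty intersections only require a polynomial exchange.

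*MSC:* 90C34; 90C31; 68Q11; 52A27

*Keywords:* Semi-infinite programming; Distance to ill-posedness; Block structure; Communication complexity

## 1. Introduction

When the constraints of a problem come in blocks, one would like to analyze each block on its own and then combine a small amount of information about them. Goberna, Larriqueta and Vera de Serio [10] studied when the intersection of the solution sets of two blocks remains empty, or non-empty, under small perturbations. For linear blocks they also measured the perturbation needed to change this status. In the empty case, their formula requires a linear representation of a convex hull which mixes the coefficients of both blocks, and it runs over all the vertices of a cube. We ask whether the distance, or at least a rough estimate of it, can be obtained block by block.

Put $m=n+1$ and fix a norm $\|\cdot\|$ on $\mathbb R^m$, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. A *block* is a system $y_j=\{a_t'x\le b_t,\ t\in T_j\}$ in $\mathbb R^n$, where $T_j\ne\emptyset$ is arbitrary. All blocks are *normalized*, i.e., their rows $(a_t,b_t)$ lie in $B$. A perturbation is measured by the supremum of the norms of the changes in the rows. Given $y=(y_1,\dots,y_k)$, let $D(y)$ be the set of all its rows, and let

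$$
\sigma_y(w):=\sup_{d\in D(y)}d'w,\qquad
\delta(y):=\min\{\sigma_y(w)\mid \|w\|_*=1,\ w_m\le0\}. \tag{1}
$$

Thus $\delta(y)$ is the signed distance from the origin to the boundary of $H(y):=\operatorname{conv}D(y)+\mathbb R_+(0_n,1)$. By the formula of Cánovas, López, Parra and Toledo [6], which is used in [10, Section 5], the distance to ill-posedness is $|\delta(y)|$. The intersection of the solution sets is stably empty if $\delta(y)>0$, and stably non-empty if $\delta(y)<0$.

Let $\alpha>1$ and $0<\varepsilon<1$. We consider the task of

$$
\text{accepting } y \text{ if } \delta(y)\ge\alpha\varepsilon
\quad\text{and rejecting } y \text{ if } \delta(y)\le\varepsilon . \tag{2}
$$

Any estimate of $\delta(y)$ within a factor smaller than $\alpha$ solves it. We allow two kinds of blockwise procedures.

* In a *test*, each block has an owner who may perform any computation on it and may toss coins. The owners broadcast messages in any number of rounds, and must announce a verdict which is correct with probability at least $2/3$. The cost is the largest total number of bits broadcast.
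* A *criterion* of cost $L$ consists of arbitrary properties $\Phi_j(y_j,\mu)$, $j=1,\dots,k$, where $\mu\in\{0,1\}^L$. It accepts $y$ if some $\mu$ satisfies all of them. The word $\mu$ may encode multipliers, separating hyperplanes or any other certificate, and finding it is free.

Costs are taken to be at least one. We denote by $\mathcal C_k(\alpha,\varepsilon)$ the least cost of a test or criterion for (2). Our lower bounds therefore apply to both kinds of procedures. Our upper bounds are attained by deterministic tests, which are also criteria, with the transcript as $\mu$.

The main result concerns the Chebyshev norm, which is the one used in [10]. Let

$$
I(r):=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r),\qquad 0\le r\le1 ,
$$

so that $I(r)$ is of order $r^2$. For $n,k\ge2$, $\alpha\ge1+1/n$ and $\varepsilon\le1/n$, Theorem 9 states that

$$
\frac{c}{kn}\exp\left\{nI\left(\frac1{\alpha(1+C/\sqrt k)}\right)\right\}
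\le \mathcal C_k(\alpha,\varepsilon)\le
k\,n^{C}\ln^2(1/\varepsilon)\,\exp\left\{nI\left(\frac1\alpha\right)\right\}, \tag{3}
$$

where $c,C>0$ are absolute constants. In particular, a polynomial exchange between two blocks cannot give a factor of smaller order than $\sqrt{n/\ln n}$. The exact value requires at least $2^{n-2}$ bits in a deterministic test, so the exponential size of the formula in [10] is unavoidable for blockwise procedures.

In the examples which prove these bounds, every block is consistent and as far from ill-posedness as the normalization permits. The blocks have infinitely or exponentially many constraints. This is necessary, since a short block can simply be rounded and transmitted.

Three lines of earlier work are close to ours. Brieden et al. [4] showed that $\sqrt{n/\ln n}$ is the right order for approximating the Euclidean diameter and related radii of a convex body with polynomially many oracle calls. Our upper bounds use their idea of replacing the ball by a polytope. Their lower bounds rely on restricted access to a single body and do not apply here, where one block costs one bit.

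Vempala, Wang and Woodruff [15] and Braverman et al. [3] studied the feasibility of distributed linear systems, whose cost is polynomial. Reductions from set disjointness are standard in that literature.

Finally, Agarwal and Sharathkumar [1] proved that a one-pass streaming algorithm needs superpolynomial memory to approximate the width of a point set in $\mathbb R^m$ within $m^{1/3}/8$. Woodruff and Yasuda [17] obtained one-pass lower bounds at distortion $\sqrt{m/\log N}$, for $N$ points, when the algorithm must maintain a Löwner–John ellipsoid or answer directional width queries. We treat a single number, with unrestricted interaction. As a by-product, the factor in [1] is raised to order $\sqrt{m/\ln m}$, even for polynomially many passes.

Section 2 describes the blocks used in all the lower bounds. Section 3 gives the upper bounds. Sections 4 and 5 treat arbitrary norms and the Chebyshev norm, respectively.

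## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We write $[N]=\{1,\dots,N\}$. For $\lambda\in\mathbb R^N$ and $J\subset[N]$, the vector $\lambda_J$ agrees with $\lambda$ on $J$ and vanishes elsewhere. If $0<\eta\le1$, every subset of the unit ball of a $q$-dimensional normed space contains an $\eta$-net with at most $(3/\eta)^q$ points.

For $\beta\ge1$ we define

$$
V(\beta):=\min\{|W| \mid W\subset B\subset\beta\operatorname{conv}W\}.
$$

The second inclusion means that $\max_{v\in W}v'w\ge\|w\|_*/\beta$ for all $w$. This number is finite when $\beta>1$. Since a block may be repeated, $\mathcal C_k\le\mathcal C_{k+1}$.

We use the following theorem of Gronemeier [11] and Jayram [12]. Suppose that $k\ge2$ owners hold sets $A_1,\dots,A_k\subset[N]$, which either are pairwise disjoint, or have one common element and are otherwise disjoint. Then every randomized broadcast protocol which distinguishes the two cases with error at most $1/3$ uses at least $cN/k$ bits.

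A collection of blocks $y_j(A)$, $j\in[k]$, $A\subset[N]$, will be called a *hard family of size $N$* for $(\alpha,\varepsilon)$ if $y=(y_1(A_1),\dots,y_k(A_k))$ satisfies

* $\delta(y)\le\varepsilon$ whenever $A_1\cap\dots\cap A_k\ne\emptyset$;
* $\delta(y)\ge\alpha\varepsilon$ whenever $A_1,\dots,A_k$ are pairwise disjoint.

**Lemma 1.** *If there is a hard family of size $N$, then every test for (2) costs at least $cN/k$, and every criterion costs at least $N\log_2\frac{k}{k-1}$. Hence $\mathcal C_k(\alpha,\varepsilon)\ge cN/k$.*

**Proof.** A test solves the disjointness problem above, which gives the first assertion.

Now consider a criterion and fix $\mu$. For each $i\in[N]$ there is a $j$ such that $\Phi_j(y_j(A),\mu)$ fails for every $A$ containing $i$. Otherwise, $\mu$ would certify a tuple of sets with common element $i$. Thus $\mu$ certifies at most $(k-1)^N$ of the $k^N$ ordered partitions of $[N]$ into $k$ possibly empty sets. All of them must be accepted, so $2^L(k-1)^N\ge k^N$. □

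Our hard families come from one construction. Take a norm on $\mathbb R^q$ with unit ball $B$, and a matrix $U$ whose columns $u_1,\dots,u_N$ have dual norm one. For $A\subset[N]$ put

$$
D_A:=\{a\in B\mid |a'u_i|\le\varepsilon\ \text{for all } i\in A\},\qquad
\sigma_A(x):=\max_{a\in D_A}a'x .
$$

Since $\varepsilon B\subset D_A$, we have

$$
\sigma_A(x)\ge\varepsilon\|x\|_*,\qquad \sigma_A(u_i)=\varepsilon\quad(i\in A). \tag{4}
$$

The minimax theorem, applied to $a'(x-U\lambda)+\varepsilon\|\lambda\|_1$ with $a\in B$, gives

$$
\sigma_A(x)=\min\{\varepsilon\|\lambda\|_1+\|f\|_*\mid x=U\lambda+f,\ \operatorname{supp}\lambda\subset A\}. \tag{5}
$$

The minimum is attained by coercivity. We may also require $|\operatorname{supp}\lambda|\le q$, by fixing $U\lambda$ and taking a basic solution of the linear program which minimizes $\|\lambda\|_1$.

## 3. Vertex enumeration revisited

We begin with a version of the distributed cutting-plane method (cf. [3,15]).

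**Lemma 2.** *Let $Q\subset\mathbb R^m$ be a closed convex set and let $\mathcal U$ be a family of $M\ge1$ closed half-spaces, both known to all the owners. Suppose that each owner holds a subfamily of $\mathcal U$. They can decide deterministically whether some point of $Q$ belongs to all their half-spaces with at most $Ckm^2\ln^2(M+1)$ bits. Inequalities with zero gradient are also allowed.*

**Proof.** Let $X$ consist of the points of least Euclidean norm of the non-empty sets $Q\cap\bigcap\mathcal V$, where $\mathcal V\subset\mathcal U$. Given such a point $\bar w$, apply Helly's theorem to the members of $\mathcal V$ and the set $\{w\in Q\mid\|w\|_2<\|\bar w\|_2\}$. It shows that $\bar w$ already arises from a subfamily with at most $m+1$ members. Hence $|X|\le(M+1)^{m+1}$.

The owners maintain a common list of candidates, initially $X$. In each round they take an agreed centerpoint $z$ of the list, so that every closed half-space containing $z$ contains at least a fraction $1/(m+1)$ of the candidates. In particular, $z\in\operatorname{conv}X\subset Q$.

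If $z$ satisfies all their inequalities, they stop. Otherwise, one owner names a violated inequality, and all the candidates which violate it are deleted. This deletes at least a fraction $1/(m+1)$ of the list. If the problem is feasible, its solution of least norm is never deleted, so an empty list proves infeasibility.

There are at most $(m+1)^2\ln(M+1)+1$ rounds, each costing at most $k+\lceil\log_2M\rceil$ bits. □

**Proposition 3.** *Let $1\le\beta<\alpha$, $0<\varepsilon<1$ and $\eta=\varepsilon(\alpha-\beta)/(3\alpha)$.*

(i) *There is a deterministic test for (2) of cost at most $CV(\beta)\,km^4\ln^2(3/\eta)$.*

(ii) *The cases $\delta(y)\le-\alpha\varepsilon$ and $\delta(y)\ge-\varepsilon$ can be distinguished deterministically at cost at most $Ckm^4\ln^2(3/\eta)$.*

**Proof.** Each owner rounds the rows of the block to a common $\eta$-net of $B$. This changes $\sigma_y(w)$ by at most $\eta\|w\|_*$.

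(i) Let $W$ realize $V(\beta)$. For each $v\in W$, use Lemma 2 to decide whether

$$
w_m\le0,\qquad v'w\ge1/\beta,\qquad d'w\le\varepsilon+\eta\ \text{ for all rounded rows } d
$$

is consistent. Reject if one of these systems is consistent, and accept otherwise.

If $\delta(y)\le\varepsilon$, a minimizer in (1) solves one of the systems. Conversely, any solution has $\|w\|_*\ge1/\beta$, which gives $\delta(y)\le\beta(\varepsilon+\eta)+\eta<\alpha\varepsilon$.

(ii) Apply Lemma 2 once, with $Q=\{w\mid\|w\|_*\le1,\ w_m\le0\}$ and the inequalities $d'w\le-\alpha\varepsilon+\eta$. They have a solution in $Q$ if $\delta(y)\le-\alpha\varepsilon$. Any such solution gives $\delta(y)\le-\alpha\varepsilon+2\eta<-\varepsilon$. □

Thus a non-empty intersection needs one convex feasibility problem, whereas our test for an empty one needs $V(\beta)$ of them. The following sections show that this difference is intrinsic.

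## 4. Arbitrary norms

In this section we take $q=m$ in the construction of Section 2, and $y_j(A)$ is the block whose set of rows is $D_A$. These sets are symmetric, so

$$
\delta(y)=\min_{\|w\|_*=1}\max_j\sigma_{A_j}(w).
$$

By (4), the first condition for a hard family always holds. To obtain the second, we draw the columns of $U$ from the following distribution. Its existence comes from the classical comparison between fractional and integral covers [14].

**Lemma 4.** *Let $\beta>1$, $0<\eta\le1$ and $\ell=m\ln(3/\eta)$. There is a finitely supported probability measure $\nu$ on the dual unit sphere such that*

$$
\nu\{u\mid |v'u|\ge1/\beta+2\eta\}\le\frac{4\ell}{V(\beta)}\qquad\text{for all } v\in B.
$$

**Proof.** Take $\eta$-nets $\mathcal N$ of $B$ and $\mathcal N^*$ of the dual unit sphere, each with at most $e^\ell$ points. Say that $v\in\mathcal N$ covers $u\in\mathcal N^*$ if $|v'u|\ge1/\beta+\eta$. By the minimax theorem, there are a number $p\in[0,1]$ and probability measures $\nu$ on $\mathcal N^*$ and $\pi$ on $\mathcal N$ such that

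* each $v$ covers a set of $\nu$-measure at most $p$;
* each $u$ is covered with $\pi$-probability at least $p$.

If $p>0$, draw $\lceil\ell/p\rceil$ independent points from $\pi$. A given $u$ remains uncovered with probability less than $e^{-\ell}$, so some outcome covers all of $\mathcal N^*$. These points and their opposites form a set $W$ with $\max_{v\in W}v'w\ge1/\beta$ on the dual unit sphere. Hence $V(\beta)\le2\lceil\ell/p\rceil\le4\ell/p$.

In either case $p\le4\ell/V(\beta)$. The assertion follows by approximating $v\in B$ with a point of $\mathcal N$. □

The next proof adapts the random coding argument for list decoding [8].

**Theorem 5.** *Let $1<\alpha<\beta$, $0<\varepsilon\le1/\alpha$, $\eta=(1/\alpha-1/\beta)/3$ and $\ell=m\ln(3/\eta)$. If $k\ge\ell$, then*

$$
\mathcal C_k(\alpha,\varepsilon)\ge c\,V(\beta)/\ell .
$$

**Proof.** Let $p=4\ell/V(\beta)$ and $N=\lfloor k/(e^2p)\rfloor$. If $N=0$, the bound is trivial. Otherwise, draw $u_1,\dots,u_N$ independently from the measure in Lemma 4.

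For a fixed $v\in B$, the probability that $|v'u_i|\ge1/\beta+2\eta$ for at least $k$ indices is at most

$$
\binom Nkp^k<(eNp/k)^k\le e^{-\ell}.
$$

A union bound over an $\eta$-net of $B$ gives an outcome such that, for every $v\in B$, fewer than $k$ indices satisfy $|v'u_i|\ge1/\beta+3\eta=1/\alpha$.

Let $A_1,\dots,A_k$ be pairwise disjoint and let $v\in B$. Some $A_j$ contains none of these indices, and then $\alpha\varepsilon v\in D_{A_j}$. Thus $\alpha\varepsilon B\subset D(y)$ and $\delta(y)\ge\alpha\varepsilon$. The family is hard, and Lemma 1 applies. □

Proposition 3(i) and Theorem 5 enclose the cost between values of $V$ taken just below and just above $\alpha$, up to the displayed factors.

With two blocks the last argument fails, because both sets may contain exceptional indices for the same $v$. We deal with this by applying the argument again to the exceptional indices, whose number is halved at each step. A similar iteration produces the dual certificates of Candès and Tao [5].

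**Theorem 6.** *Let $\alpha>1$, $\beta=18\alpha\log_2(2m)$ and $0<\varepsilon\le1/\beta$. Then*

$$
\mathcal C_2(\alpha,\varepsilon)\ge\frac c\beta\left(\frac{V(\beta)}m\right)^{1/3}.
$$

**Proof.** Put $r=2/\beta$ and $p=4m\ln(6\beta)/V(\beta)$. Lemma 4, with $\eta=1/(2\beta)$, provides a measure such that $\nu\{|v'u|\ge r\}\le p$ for all $v\in B$. Let

$$
N=\left\lfloor\left(r^2/(81p)\right)^{1/3}\right\rfloor .
$$

Since $\ln(6\beta)\le\beta$, it suffices to construct a hard family of size $N$. We may assume that $N\ge1$, and then $Np\le1$. Draw $u_1,\dots,u_N$ independently from $\nu$.

For each non-empty $J\subset[N]$, fix an $r$-net, in the norm $\|\cdot\|_1$, of the $\ell_1$ unit ball of vectors supported on $J$. For each point $\zeta$ of this net, choose $v_{J,\zeta}\in B$ with $v_{J,\zeta}'U\zeta=\|U\zeta\|_*$. Make this choice depend only on the vectors $u_i$, $i\in J$. Define

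$$
E(J,\zeta):=\{i\notin J\mid |v_{J,\zeta}'u_i|\ge r\}.
$$

If $|J|=s$, independence shows that $|E(J,\zeta)|\ge s/2$ has probability at most $(Np)^{s/2}$. Moreover,

$$
\sum_{s\ge1}N^s(3/r)^s(Np)^{s/2}\le\sum_{s\ge1}3^{-s}<1 .
$$

We can therefore fix an outcome with $|E(J,\zeta)|<|J|/2$ for all $J$ and $\zeta$.

We claim that, if $\|\lambda\|_1\le1$ and $\|U\lambda\|_*\le r$, then

$$
\|U\lambda_J\|_*\le4r\log_2(2|J|)\qquad\text{for all } J\ne\emptyset. \tag{6}
$$

Choose a net point $\zeta$ with $\|\zeta-\lambda_J\|_1\le r$, and write $v=v_{J,\zeta}$ and $E=E(J,\zeta)$. Then

$$
\begin{aligned}
\|U\lambda_J\|_*&\le2r+v'U\lambda_J\\
&=2r+v'U\lambda-v'U\lambda_E-\sum_{i\notin J\cup E}\lambda_iv'u_i\\
&\le4r+\|U\lambda_E\|_* .
\end{aligned}
$$

As $|E|<|J|/2$, (6) follows by induction on $|J|$.

Now let $A_1\cap A_2=\emptyset$ and suppose that $\sigma_y(w)\le\varepsilon$. By (5), we can write $w=U\lambda^j+f^j$, $j=1,2$, where $\lambda^j$ is supported on at most $m$ indices of $A_j$, $\|\lambda^j\|_1\le1$ and $\|f^j\|_*\le\varepsilon\le r$. The vector $\lambda=(\lambda^1-\lambda^2)/2$ satisfies the assumptions of (6). Taking $J=\operatorname{supp}\lambda^1$, when this set is non-empty, we get

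$$
\|w\|_*\le8r\log_2(2m)+r\le1/\alpha .
$$

The same bound is immediate if $\lambda^1=0$. By homogeneity, $\delta(y)\ge\alpha\varepsilon$, so the family is hard. □

Recall that the Euclidean width of a set is the least distance between two parallel hyperplanes enclosing it.

**Corollary 7.** *Let $m\ge2$ and $\alpha\ge1$. Suppose that a randomized algorithm makes $P\ge1$ passes over a finite sequence of points of $\mathbb R^m$, uses $S\ge1$ bits of memory, and returns with probability at least $2/3$ a number between the width and $\alpha$ times the width. If it works for sequences of arbitrary length, then*

$$
PS\ge\frac{c\,e^{m/(8\alpha^2)}}{m^2\ln^2(36\alpha)} .
$$

**Proof.** A cap $\{w\mid v'w\ge1/\beta\}$ of the Euclidean unit sphere, with $\|v\|_2\le1$, has normalized measure at most $e^{-m/(2\beta^2)}$ [2, Lemma 2.2]. Hence $V(2\alpha)\ge e^{m/(8\alpha^2)}$.

Use the family in Theorem 5 with factor $4\alpha/3$, $\beta=2\alpha$ and $\varepsilon=3/(4\alpha)$. Then $\ell=m\ln(36\alpha)$, and we take $k=\lceil\ell\rceil$. Replace each $D_{A_j}$ by a symmetric $1/5$-net contained in it, with at most $2\cdot15^m$ points. The union of these nets has width at most $3/(2\alpha)$ if the sets $A_j$ have a common element, and at least $8/5$ if they are pairwise disjoint.

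The owners can distinguish these cases by running the algorithm in turn and broadcasting its memory. This costs at most $kPS+1$ bits, which must be at least $cV(2\alpha)/\ell$. □

## 5. The Chebyshev norm

From now on $\|\cdot\|=\|\cdot\|_\infty$ and $\|\cdot\|_*=\|\cdot\|_1$. We remove the logarithmic loss of Theorem 6 and make every block consistent.

The function $I$ is increasing and convex, with $I''\ge1$ and $I(1)=\ln2$. For $r\ge0$, $t>0$ and $r+t\le1$, we have

$$
\frac{r^2}2\le I(r)\le r^2\ln2,\qquad
\frac{t^2}2\le I(r+t)-I(r)\le\frac t2\ln\frac{2e}t . \tag{7}
$$

The first pair of inequalities follows from the power series of $I$. The last inequality follows from $I(r+t)-I(r)\le I(1)-I(1-t)$.

Let $n\ge2$ and $q=n-1$, and write the variables as $(x,\xi)\in\mathbb R^q\times\mathbb R$. We apply the construction of Section 2 in $\mathbb R^q$, with $u_i\in\{-1/q,1/q\}^q$. For $k$ even, define

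$$
y_j(A):=\{a'x+(-1)^j\xi\le-1,\ a\in D_A\},\qquad j\in[k]. \tag{8}
$$

The solution set of this block is the translated cone $\{(-1)^j\xi\le-1-\sigma_A(x)\}$. Taking $w=(0_q,-(-1)^j,0)$ in (1) shows that the block alone has $\delta=-1$, the least value possible for a normalized system.

Given $A_1,\dots,A_k$, let $S_0(x)$ and $S_1(x)$ be the maxima of $\sigma_{A_j}(x)$ over even and odd $j$, respectively. For $w=(x,\xi,-\tau)$ with $\tau\ge0$,

$$
\sigma_y(w)=\max\{S_0(x)+\xi,\ S_1(x)-\xi\}+\tau .
$$

Together with (4), this gives

$$
\sigma_y(w)\ge\varepsilon\|x\|_1+|\xi|+\tau,\qquad
\sigma_y(w)\ge\tfrac12\big(S_0(x)+S_1(x)\big). \tag{9}
$$

Hence $\delta(y)\ge\varepsilon$, so the intersection is always stably empty. If $i$ belongs to every $A_j$, then $w=(u_i,0,0)$ shows that $\delta(y)=\varepsilon$.

**Example 1.** Let $k=2$, and let $u_1,\dots,u_N$ be all the vectors of $\{-1/q,1/q\}^q$ with positive first coordinate, so that $N=2^{n-2}$.

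Suppose that $\delta(y)=\varepsilon$. By (9), a minimizer in (1) has $\xi=\tau=0$, so $\|x\|_1=1$ and $\sigma_{A_1}(x)=\sigma_{A_2}(x)=\varepsilon$. Since $\varepsilon<1$, an optimal representation in (5) must have $f=0$ and $\|U\lambda\|_1=\|\lambda\|_1$. All its non-zero terms $\lambda_iu_i$ then have the same sign pattern, so there is only one. Thus $x=\pm u_i$ with $i\in A_1\cap A_2$.

Consequently, $\delta(y)>\varepsilon$ for each of the finitely many disjoint pairs, and the family is hard for some $\alpha>1$. By Lemma 1, a deterministic blockwise computation of the exact distance requires at least $2^{n-2}$ bits.

To obtain a large gap we use a random selection of these columns. Inequality (11) below is a form of the theorem of Kashin [13] and Garnaev and Gluskin [9] on kernels of random matrices.

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. If $0<r\le1$ and $2\le N\le e^{qI(r)}$, then there are $u_1,\dots,u_N\in\{-1/q,1/q\}^q$ such that, for all $\lambda\in\mathbb R^N$,*

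$$
\|U\lambda\|_1\le r\|\lambda\|_1+4\|\lambda\|_2, \tag{10}
$$

$$
\|\lambda\|_2\le\sqrt q\,\|U\lambda\|_2+C_0r\|\lambda\|_1. \tag{11}
$$

**Proof.** Choose the entries of $qU$ as independent uniform signs. For $v\in\{-1,1\}^q$, put $g_i(v)=\max\{|v'u_i|-r,0\}$. For fixed $v$ these variables are independent. Chernoff's bound and (7) give

$$
\Pr\{g_i(v)>t\}\le2e^{-qI(r)-qt^2/2}\le\frac2Ne^{-qt^2/2}\qquad(t>0).
$$

Therefore

$$
\mathbb E\,e^{qg_i(v)^2/4}\le1+\frac2N\int_0^\infty e^{s}e^{-2s}\,ds=1+\frac2N,
$$

and so

$$
\mathbb E\sum_v\exp\Big(\frac q4\sum_ig_i(v)^2\Big)\le2^qe^2 .
$$

By Markov's inequality, with probability at least $2/3$ every $v$ satisfies

$$
\sum_ig_i(v)^2\le4\ln2+\frac{4(2+\ln3)}q\le16 .
$$

In that case $v'U\lambda\le\sum_i|\lambda_i|(r+g_i(v))\le r\|\lambda\|_1+4\|\lambda\|_2$. Maximizing over $v$ gives (10).

The matrix deviation inequality [16, Theorem 9.1.1] states, for a $q\times N$ matrix $G$ of independent uniform signs and a bounded set $K\subset\mathbb R^N$, that

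$$
\mathbb E\sup_{\lambda\in K}\big|\|G\lambda\|_2-\sqrt q\,\|\lambda\|_2\big|
\le C\,\mathbb E\sup_{\lambda\in K}|\gamma'\lambda|,
$$

where $\gamma$ is a standard Gaussian vector. Take $G=qU$ and let $K$ be the $\ell_1$ unit ball. The right-hand side is at most $C\sqrt{2\ln(2N)}$, and $\ln(2N)\le2\ln N\le2qr^2$. Dividing by $\sqrt q$ and using Markov's inequality, we see that (11) holds with probability at least $2/3$. Some outcome therefore satisfies both inequalities. □

**Theorem 9.** *For the Chebyshev norm, there are absolute constants $c,C>0$ such that (3) holds for all $n\ge2$, $k\ge2$, $\alpha\ge1+1/n$ and $0<\varepsilon\le1/n$. The lower bound remains valid if it is known that each block is consistent, with distance to ill-posedness one, and that $\delta(y)\ge\varepsilon$.*

**Proof.** *Lower bound.* By repeating a block and adjusting the constants, we may assume that $k$ is even. Put

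$$
\kappa=1+\frac{16(1+C_0)}{\sqrt k},\qquad
r_0=\frac1{\kappa\alpha},\qquad
N=\left\lfloor\frac{e^{nI(r_0)}}{6n}\right\rfloor . \tag{12}
$$

If $N<2$, the bound is trivial. Otherwise, (7) shows that $r:=r_0-2/n$ is positive and that

$$
qI(r)\ge nI(r)-\ln2\ge nI(r_0)-\ln(2en).
$$

Hence $2\le N\le e^{qI(r)}$. By (7), this also gives $qr^2\ge1$, so that $\sqrt q\,\varepsilon\le r$. Take $U$ from Lemma 8. We show that (8) is a hard family. Its first condition has already been checked.

Let $A_1,\dots,A_k$ be pairwise disjoint, and suppose that $\sigma_y(w)\le\varepsilon$, where $w=(x,\xi,-\tau)$ and $\tau\ge0$. By (9),

$$
|\xi|+\tau\le\varepsilon,\qquad S_0(x)+S_1(x)\le2\varepsilon .
$$

Thus each $\sigma_{A_j}(x)$ is at most $2\varepsilon$, and their mean is at most $\varepsilon$. Take optimal representations $x=U\lambda^j+f^j$ in (5), and denote the means of $\lambda^j$ and $f^j$ by $\bar\lambda$ and $\bar f$. Then

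$$
\|\lambda^j\|_1\le2,\qquad\|f^j\|_1\le2\varepsilon,\qquad
\|\bar\lambda\|_1\le1,\qquad\|\bar f\|_1\le\varepsilon .
$$

For $l\ne j$, the supports of $\lambda^j$ and $\lambda^l$ are disjoint, and $U(\lambda^j-\lambda^l)=f^l-f^j$. So (11) yields

$$
\|\lambda^j\|_2\le\|\lambda^j-\lambda^l\|_2\le4\sqrt q\,\varepsilon+4C_0r\le4(1+C_0)r .
$$

Using the disjointness of the supports again, we get $\|\bar\lambda\|_2\le4(1+C_0)r/\sqrt k$. Since $x=U\bar\lambda+\bar f$, (10) gives

$$
\|w\|_1\le r+4\|\bar\lambda\|_2+2\varepsilon\le\kappa r+\frac2n\le\frac1\alpha .
$$

By homogeneity, $\delta(y)\ge\alpha\varepsilon$. Lemma 1 now gives the lower bound. The additional assertion follows from the properties of the blocks (8).

*Upper bound.* We have $1/\alpha+1/m\le1$. Choose an integer $j\le m$ such that $s=(2j-m)/m$ satisfies

$$
1/\alpha+1/m\le s\le1/\alpha+3/m .
$$

Let $\|w\|_1=1$, and assume first that $w\ge0$. If $v\in\{-1,1\}^m$ has exactly $j$ positive entries, the mean of $v'w$ over the $m$ cyclic shifts of $v$ is $s$. Hence at least $\binom mj/m$ sign vectors satisfy $v'w\ge s$. By changing signs, the same holds for every $w$ with $\|w\|_1=1$. A uniform sign vector therefore satisfies this inequality with probability at least

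$$
\frac1m\binom mj2^{-m}\ge\frac{e^{-mI(s)}}{m(m+1)} .
$$

By the Sauer–Shelah lemma, half-spaces cut out at most $(2^m+1)^{m+1}$ subsets of $\{-1,1\}^m$. A union bound shows that some set of at most $Cm^4e^{mI(s)}$ sign vectors meets all the sets $\{v\mid v'w\ge s\}$ with $\|w\|_1=1$. Using (7), we obtain

$$
V(1/s)\le Cm^4e^{mI(s)}\le n^Ce^{nI(1/\alpha)} .
$$

It remains to apply Proposition 3(i) with $\beta=1/s$, for which $\eta\ge\varepsilon/(3m)$. □

Theorem 9 and (7) give the following consequences.

**Corollary 10.** *Consider the Chebyshev norm and $\varepsilon=1/n$.*

(i) *For fixed $k\ge2$ and $\alpha_n\ge1+1/n$, the cost $\mathcal C_k(\alpha_n,1/n)$ is polynomially bounded in $n$ if and only if $\alpha_n=\Omega\big(\sqrt{n/\ln n}\big)$.*

(ii) *If $\alpha>1$ is fixed, $k_n\to\infty$ and $\ln k_n=o(n)$, then*

$$
\lim_{n\to\infty}\frac1n\ln\mathcal C_{k_n}(\alpha,1/n)=I(1/\alpha).
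$$

The obstruction also applies when a block is summarized by real parameters, provided that they depend continuously on its coefficients. The proof uses the Borsuk–Ulam theorem in the same way as the theory of nonlinear widths [7].

**Proposition 11.** *Let $n\ge2$, and let $Y$ be the space of normalized blocks indexed by $T=[-1,1]^{n-1}$, with the uniform Chebyshev metric. Let $\varphi:Y\to\mathbb R^M$ be continuous.*

(i) *If $\varphi(y_1)$ and $y_2$ determine $\delta(y_1,y_2)$ for all $y_1\in Y$ and all blocks $y_2$, then $M\ge2^{n-2}$.*

(ii) *If they determine a correct verdict for (2), where $\alpha\ge1+1/n$ and $\varepsilon\le1/n$, then $M\ge e^{cn/\alpha^2}/(6n)-2$.*

**Proof.** Use the family in Example 1 for (i). For (ii), use the family in Theorem 9 with $k=2$ and $N$ as in (12); the case $N<2$ is trivial. It suffices to prove that $M\ge N$.

For $\theta\in[0,1]^N$, let $y^\theta=\{a_t(\theta)'x-\xi\le-1,\ t\in T\}$, where

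$$
a_t(\theta)=\frac{t}{\max\{1,\ \max_i\theta_i|t'u_i|/\varepsilon\}} .
$$

The map $\theta\mapsto y^\theta$ is Lipschitz, and

$$
\{a_t(\theta)\mid t\in T\}=\{a\in[-1,1]^q\mid\theta_i|a'u_i|\le\varepsilon\ \text{for all } i\}.
$$

If $M<N$, the Borsuk–Ulam theorem provides a point $\theta$ on the boundary of $[0,1]^N$ with $\varphi(y^\theta)=\varphi(y^{\mathbf 1-\theta})$. Interchanging the two points if necessary, we have $\theta_i=1$ for some $i$.

The rows of $y^\theta$ are among those of $y_1(\{i\})$, while the rows of $y^{\mathbf 1-\theta}$ include those of $y_1([N]\setminus\{i\})$. Since adding rows cannot decrease $\delta$,

$$
\delta\big(y^\theta,y_2(\{i\})\big)\le\varepsilon,\qquad
\delta\big(y^{\mathbf 1-\theta},y_2(\{i\})\big)\ge\alpha\varepsilon .
$$

This contradicts the equality of the two summaries. □

**Remark 1.** The lower bound in Theorem 9 also covers analytic blocks, which are among the motivations of [10]. Take a polygonal curve $[0,1]\to D_A$ through the vertices of the polytope $D_A$. Its Bernstein polynomials take their values in $D_A$ and converge uniformly to it. Using their values in place of $D_A$ in (8) does not increase $\delta$, and decreases it by as little as we wish. Thus the bound obtained for $\alpha$ holds, for every smaller factor, for blocks indexed by $[0,1]$ whose coefficients are polynomials of unrestricted degree.

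**Remark 2.** For fixed $k$, Theorem 9 determines the exponent only up to a constant factor. We do not know its exact value for $k=2$, nor whether the logarithmic factor in Theorem 6 is necessary for some norm.
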